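# Exact Conditions for Stationarity in Optimal Control Problems with Terminal Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Benita and Mehlitz derived Mordukhovich and strong stationarity conditions for optimal control problems with linear dynamics, affine mixed constraints, and terminal complementarity constraints. Besides a terminal constraint qualification, they require a full rank condition and a Kalman condition. We replace these two hypotheses by necessary and sufficient ones. Under a regularity condition that admits all polyhedral control constraints, three nested conditions at a given control decide whether affine terminal data guarantee M-stationarity, whether metric subregularity guarantees M-stationarity, and whether linear independence guarantees S-stationarity. Necessity of the last two requires a reachable set with more than one point, and that of the last also requires at least two states. We then classify the systems with nonzero input matrix for which each implication holds for all right-hand sides, again with at least two states in the last case. For constraints that a linear feedback turns into control constraints, we obtain an explicit Kalman test and an exact condition for affine terminal data with bounded control deviation. The second of the three conditions also governs Scholtes's relaxation scheme.

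**Keywords** Complementarity Constraints · Constraint Qualifications · Controllability · Optimal Control · W-, C-, M-, S-Stationarity

**Mathematics Subject Classification (2020)** 49K15 · 90C33 · 90C46 · 93B05

## 1 Introduction

The subject of this paper is the optimal control problem

$$
\begin{aligned}
f(x(T))+\tfrac12\|x-x_d\|^2+\tfrac\sigma2\|u-u_d\|^2&\to\min_{x,u}\\
\dot x=Ax+Bu\ \text{ a.e. on }(0,T),\qquad x(0)&=0,\\
Cx+Du&\le h\ \text{ a.e. on }(0,T),\\
g(x(T))&\in K,\\
G(x(T))\ge0,\quad H(x(T))\ge0,\quad G(x(T))\cdot H(x(T))&=0,
\end{aligned}
\tag{OCTCC}
$$

where $x\in H^1(0,T)^n$, $u\in L^2(0,T)^m$, and $\|\cdot\|$ is the $L^2$-norm. The following assumption is in force throughout.

**Assumption 1.1** The *plant* consists of $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{q\times n}$, and $D\in\mathbb R^{q\times m}$. We have $T>0$ and $h\in L^2(0,T)^q$. The *data* consist of $\sigma>0$, $x_d\in L^2(0,T)^n$, $u_d\in L^2(0,T)^m$, a nonempty closed convex set $K\subseteq\mathbb R^\kappa$, and continuously differentiable maps $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^\kappa$, and $G,H\colon\mathbb R^n\to\mathbb R^k$. The numbers $\kappa,k\ge0$ are part of the data.

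Benita and Mehlitz [2] introduced (OCTCC), motivated by multi-agent control and bilevel programming. They assume that $D$ has full row rank $q<m$ and that

$$
(A-BD^\dagger C,\;BY)\ \text{ is controllable},\tag{1}
$$

where $D^\dagger$ is the pseudoinverse and the columns of $Y$ form a basis of $\ker D$. They prove that a local minimizer is M-stationary if the terminal constraints have no nonzero abnormal multiplier or are affine, and S-stationary under a linear independence condition [2, Theorems 7.3–7.5]. These hypotheses exclude two-sided control bounds. Moreover, (1) treats every mixed constraint as an equation on all of $(0,T)$, even one that is never active. The relaxation method of [2] was developed further in [3], and a stochastic variant of the problem is studied in [15].

Several related results are known outside this setting. Maximum principles with mixed constraints hold without rank conditions, see Clarke and de Pinho [6] and Li and Ye [14], but their cost multiplier may vanish when the endpoint is constrained. Relative interior conditions for finitely many linear constraints are classical [5, 7]. Wachsmuth [23] studied their sufficiency and necessity for pointwise bounds in Lebesgue spaces. Tits, Absil, and Tits [21] recently obtained sufficient conditions for normality from a convex value function on the reachable set. For a class of single-input steering problems, they show that an optimal control is bang-bang or normal. In finite dimensions, M-stationarity holds under a Guignard-type qualification [8, 9].

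We determine exactly what the control system must satisfy for the finite-dimensional stationarity theorems to carry over to (OCTCC). Let $\mathcal R$ be the range of $[B\ AB\ \cdots\ A^{n-1}B]$. In place of the rank assumption on $D$, we use

$$
y\ge0,\quad D^\top y=0\quad\Longrightarrow\quad C^\top y\in\mathcal R^\perp.\tag{R}
$$

This is a version, relative to $\mathcal R$, of the weak basic constraint qualification in [14] and of strictness of a convex process [1]. It holds whenever $C=DF$ for some matrix $F$, in particular if $D$ has full row rank or $C=0$.

To each admissible control we attach a subspace $\mathcal A$ and a cone $\mathcal A_+\subseteq\mathcal A$ of terminal values of the homogeneous adjoint system. Under (R), Theorems 5.1 and 5.2 give the following equivalences. The terminal qualifications are defined in Section 3.

| Implication for local minimizers, required for all data | Exact condition at the control |
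|---|---|
| affine terminal constraints ⇒ M-stationarity | $\mathcal A_+$ is a subspace |
| NNAMCQ, MSCQ, or ACQ ⇒ M-stationarity | $\mathcal A_+=\{0\}$ |
| LICQ ⇒ S-stationarity; equivalently, GCQ ⇒ M-stationarity | $\mathcal A=\{0\}$ |

Necessity in the last two rows assumes that more than one terminal state is reachable. In the last row it also assumes $n\ge2$. The hypotheses of [2] imply $\mathcal A=\{0\}$ at every control.

Theorem 5.3 classifies the plants with $B\ne0$ for which these implications hold for all $h$, with $n\geq2$ in the last row. There, (R) is necessary as well, and validity for all horizons is decided by finite algebraic tests. If $D$ has full row rank, Theorem 6.1 shows that (1) needs to take into account only the constraints that are active on almost all of $(0,T)$. If there are none, the affine result needs no controllability. For $C=DF$, Theorem 6.2 gives the exact condition for affine terminal constraints when $\bar u-u_d$ is bounded.

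Sections 2 and 3 collect notation and finite-dimensional facts. Section 4 reduces (OCTCC) to a problem in the terminal state. The main theorems are proved in Section 5. Section 6 treats the case $C=DF$, and Section 7 deals with Scholtes's relaxation.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $|\cdot|$ for the Euclidean norm, $r_+$ for the componentwise positive part, and $L^2_m$ for $L^2(0,T)^m$. The matrix $D_I$ consists of the rows of $D$ indexed by $I$, and $\ker D_\emptyset=\mathbb R^m$. The symbols $\mathcal T$, $\widehat{\mathcal N}$, and $\mathcal N$ denote the tangent, Fréchet normal, and limiting normal cones [18]. The convex subdifferential is $\partial$, and $\operatorname{ri}$ is the relative interior.

### 2.2 Solution operators

Let $Su\in L^2_n$ be the state generated by $u$, let $S_Tu$ be its terminal value, and put $Eu:=CSu+Du$. The state depends continuously on $u$ in the $H^1$-norm, so we identify feasible points with their controls. All states take values in $\mathcal R$, and $\ker S_T^*=\mathcal R^\perp$. Integration by parts gives

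$$
S^*w+S_T^*b+E^*\theta=B^\top p+D^\top\theta,\quad\text{where}\quad \dot p+A^\top p+C^\top\theta+w=0,\quad p(T)=b,\tag{2}
$$

see [2, Lemmas 4.2, 4.3]. Under (R), we have

$$
\theta\in L^2_q,\quad\theta\ge0,\quad D^\top\theta=0\quad\Longrightarrow\quad E^*\theta=0.\tag{3}
$$

Define

$$
U:=\{u\in L^2_m\mid Eu\le h\},\qquad X:=S_TU,\qquad J(u):=\tfrac12\|Su-x_d\|^2+\tfrac\sigma2\|u-u_d\|^2 .
$$

The set $U$ is closed and convex, $X$ is convex, and

$$
J(u)\ge J(u')+\langle J'(u'),u-u'\rangle+\tfrac\sigma2\|u-u'\|^2.\tag{4}
$$

For $\bar u\in U$, we always write $\bar x:=S\bar u$ and $\bar z:=S_T\bar u$. To *prescribe* $J'(\bar u)=v$ means to choose $\sigma=1$, $x_d=\bar x$, and $u_d=\bar u-v$.

### 2.3 Active constraints

For $\bar u\in U$, let $I(t):=\{i\mid (E\bar u-h)_i(t)=0\}$ and

$$
\begin{aligned}
\Lambda&:=\{\theta\in L^2_q\mid\theta_i(t)=0\text{ for }i\notin I(t),\text{ a.e.}\},\qquad \Lambda_+:=\{\theta\in\Lambda\mid\theta\ge0\},\\
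N(t)&:=\{D^\top y\mid y\ge0,\ y_i=0\text{ for }i\notin I(t)\}.
\end{aligned}
$$

We will use the selection property

$$
w\in L^2_m,\quad w(t)\in N(t)\text{ a.e.}\quad\Longrightarrow\quad w=D^\top\rho\ \text{ for some }\rho\in\Lambda_+.\tag{5}
$$

Indeed, by Carathéodory's theorem, $(0,T)$ splits into finitely many measurable sets on each of which $w(t)$ is a nonnegative combination of a fixed linearly independent family of active rows. On each of these sets, the coefficients are linear in $w(t)$.

## 3 Stationarity concepts and terminal constraint qualifications

Put

$$
\Phi:=(g,G,H),\qquad\Omega:=K\times\{(a,c)\in\mathbb R^k_+\times\mathbb R^k_+\mid a\cdot c=0\},\qquad Z:=\Phi^{-1}(\Omega).
$$

For $\bar z\in Z$, let $I^{+0}$, $I^{0+}$, and $I^{00}$ be the sets of indices with $G_i(\bar z)>0$, with $H_i(\bar z)>0$, and with $G_i(\bar z)=H_i(\bar z)=0$, respectively. The following notions are those of [2].

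**Definition 3.1** A feasible control $\bar u$ is *W-stationary* if there are $p\in H^1(0,T)^n$, $\rho\in\Lambda_+$, and $\eta=(\lambda,-\mu,-\nu)\in\mathbb R^{\kappa+2k}$ such that

$$
\dot p+A^\top p+C^\top\rho+\bar x-x_d=0,\qquad\sigma(\bar u-u_d)+B^\top p+D^\top\rho=0,\tag{6}
$$

$$
p(T)=\nabla f(\bar z)+\nabla\Phi(\bar z)^\top\eta,\tag{7}
$$

$$
\lambda\in\mathcal N_K(g(\bar z)),\qquad\mu_i=0\ \ (i\in I^{+0}),\qquad\nu_i=0\ \ (i\in I^{0+}).\tag{8}
$$

The stronger notions require in addition, for all $i\in I^{00}$:

- *C-stationarity:* $\mu_i\nu_i\ge0$;
- *M-stationarity:* $\mu_i\nu_i=0$ or $\mu_i,\nu_i>0$;
- *S-stationarity:* $\mu_i,\nu_i\ge0$.

The conditions on $\eta$ amount to $\eta\in\mathcal N_\Omega(\Phi(\bar z))$ for M-stationarity and to $\eta\in\widehat{\mathcal N}_\Omega(\Phi(\bar z))$ for S-stationarity.

The following qualifications refer to the terminal constraints at $\bar z$ only. Let $\mathcal T^{\rm lin}:=\{d\mid\nabla\Phi(\bar z)d\in\mathcal T_\Omega(\Phi(\bar z))\}$.

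- *MFCQ:* $\nabla\Phi(\bar z)^\top\eta=0$ and (8) imply $\eta=0$.
- *LICQ:* the same holds with $\mathcal N_K(g(\bar z))$ replaced by its linear span.
- *NNAMCQ:* $\nabla\Phi(\bar z)^\top\eta=0$ and $\eta\in\mathcal N_\Omega(\Phi(\bar z))$ imply $\eta=0$.
- *MSCQ:* $\operatorname{dist}(z,Z)\le c\operatorname{dist}(\Phi(z),\Omega)$ for some $c>0$ and all $z$ near $\bar z$.
- *ACQ:* $K$ is polyhedral and $\mathcal T_Z(\bar z)=\mathcal T^{\rm lin}$.
- *GCQ:* $K$ is polyhedral, and $\mathcal T_Z(\bar z)$ and $\mathcal T^{\rm lin}$ have the same polar.

NNAMCQ and LICQ are conditions (37) and (38) of [2]. It is well known that LICQ ⇒ MFCQ ⇒ NNAMCQ ⇒ MSCQ. We call the data *affine* if $\Phi$ is affine and $K$ is polyhedral, with no further restriction on $f$. By [16], the estimate in MSCQ holds for every affine map and every finite union of polyhedra $\Omega$.

For $\beta\subseteq I^{00}$, let $\Omega_\beta$ be the convex subset of $\Omega$ on which $a_i=0$ for $i\in I^{0+}\cup\beta$ and $c_i=0$ for all other $i$. Near $\bar z$, the set $Z$ is the union of the *branches* $Z_\beta:=\Phi^{-1}(\Omega_\beta)$.

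The next proposition collects standard facts, cf. [8].

**Proposition 3.1** *Let $\psi$ be convex and finite near $\bar z$, and let $\bar z$ be a local minimizer of $f+\psi$ on $Z$.*

1. *Under MSCQ or ACQ, there is $\eta\in\mathcal N_\Omega(\Phi(\bar z))$ with $-\nabla f(\bar z)-\nabla\Phi(\bar z)^\top\eta\in\partial\psi(\bar z)$.*
2. *If $\psi$ is differentiable at $\bar z$, this also holds under GCQ, and under LICQ one can take $\eta\in\widehat{\mathcal N}_\Omega(\Phi(\bar z))$.*

*Proof* Since $\psi$ is locally Lipschitz, $0\in\nabla f(\bar z)+\partial\psi(\bar z)+\mathcal N_Z(\bar z)$ by [18, Theorem 8.15]. MSCQ implies $\mathcal N_Z(\bar z)\subseteq\nabla\Phi(\bar z)^\top\mathcal N_\Omega(\Phi(\bar z))$, see [13, Proposition 3.4]. This settles the case of MSCQ.

The function $d\mapsto\nabla f(\bar z)\cdot d+\psi'(\bar z;d)$ is nonnegative on $\mathcal T_Z(\bar z)$. Hence it is nonnegative on $\mathcal T^{\rm lin}$ under ACQ, and also under GCQ if it is linear. The system defining $\mathcal T^{\rm lin}$ satisfies MSCQ by [16]. Apply the first argument at $d=0$. The subdifferential of $\psi'(\bar z;\cdot)$ at $0$ is $\partial\psi(\bar z)$, and $\mathcal N_{\mathcal T_\Omega(\Phi(\bar z))}(0)\subseteq\mathcal N_\Omega(\Phi(\bar z))$ by [18, Proposition 6.27]. This gives the claim.

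Finally, let LICQ hold and let $\psi$ be differentiable at $\bar z$. The vector $-\nabla(f+\psi)(\bar z)$ is a Fréchet normal to every $Z_\beta$. By [18, Theorem 6.14], it equals $\nabla\Phi(\bar z)^\top\eta_\beta$ with $\eta_\beta\in\mathcal N_{\Omega_\beta}(\Phi(\bar z))$. By LICQ, all $\eta_\beta$ coincide. The choices $\beta=\emptyset$ and $\beta=I^{00}$ give $\mu_i\ge0$ and $\nu_i\ge0$ on $I^{00}$. ∎

## 4 On the mixed constraints and the value function

We first compute the normal cone to $U$. The proof combines Hoffman's error bound with a Filippov-type construction.

**Lemma 4.1** *Under (R), we have $\mathcal N_U(\bar u)=E^*\Lambda_+$ for every $\bar u\in U$.*

*Proof* The inclusion "$\supseteq$" is immediate. Let $\mathcal D$ be the cone of all $r\in\mathbb R^q$ for which $Dv\le r$ is solvable. If $y\ge0$, $D^\top y=0$, and $\xi\in\mathcal R$, then (R) gives

$$
y\cdot(h(t)-C\xi)=y\cdot(h(t)-C\bar x(t)-D\bar u(t))\ge0 .
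$$

By Farkas' lemma, $h(t)-C\mathcal R\subseteq\mathcal D$ for almost every $t$.

For $r\in\mathcal D$, let $\pi(v,r)$ be the projection of $v$ onto $\{w\mid Dw\le r\}$. By the optimality conditions of the projection, the graph of $\pi$ is a finite union of polyhedra. Since $\pi$ is single-valued with convex domain, it is piecewise affine and globally Lipschitz. Hoffman's bound [11] gives $|\pi(v,r)-v|\le c_1|(Dv-r)_+|$.

Given $u\in L^2_m$, the equation

$$
\dot\xi=A\xi+B\,\pi(u,h-C\xi),\qquad\xi(0)=0,
$$

therefore has a solution on $[0,T]$ with values in $\mathcal R$. The control $w:=\pi(u,h-C\xi)$ belongs to $U$, and $\xi=Sw$. Moreover,

$$
|w(t)-u(t)|\le c_1|(Eu-h)_+(t)|+c_2\int_0^t|w(s)-u(s)|\,ds .
$$

Gronwall's lemma yields $\operatorname{dist}(u,U)\le c_3\|(Eu-h)_+\|$, with $c_3$ independent of $u$.

For $v\in\mathcal N_U(\bar u)$ and all $u$, we obtain

$$
\langle v,u-\bar u\rangle\le\|v\|\operatorname{dist}(u,U)\le c_3\|v\|\,\|(Eu-h)_+\| .
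$$

Thus $v$ is a subgradient at $\bar u$ of the right-hand side. The continuous convex function $\|(\cdot)_+\|$ is the distance to the nonpositive cone of $L^2_q$, so its subgradients at $E\bar u-h$ lie in $\Lambda_+$. The convex chain rule gives $v\in E^*\Lambda_+$. ∎

Now define

$$
V(z):=\inf\{J(u)\mid u\in U,\ S_Tu=z\}.
$$

This is a nonnegative convex function with domain $X$. By (4), for $z\in X$ the infimum is attained at a unique control $u_z$.

**Lemma 4.2**

1. *If $u_j\in U$, $S_Tu_j\to z\in X$, and $\limsup J(u_j)\le V(z)$, then $u_j\to u_z$ in $L^2_m$.*
2. *If $\bar u$ is a local minimizer of (OCTCC), then $\bar u=u_{\bar z}$, and $\bar z$ is a local minimizer of $f+V$ on $Z$.*
3. *Let (R) hold, $\bar u\in U$, and $b\in\mathbb R^n$. The following are equivalent:*
   - *system (6) has a solution with $\rho\in\Lambda_+$ and $p(T)=b$;*
   - *$0\in J'(\bar u)+S_T^*b+E^*\Lambda_+$;*
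   - *$\bar u=u_{\bar z}$ and $-b\in\partial V(\bar z)$.*

*Proof* 1. The sequence is bounded. Every weak cluster point lies in $U$, has terminal state $z$, and has $J$-value at most $V(z)$. Hence $u_j\rightharpoonup u_z$. Inequality (4) with $u'=u_z$ gives strong convergence.

2. The convex set $\{u\in U\mid S_Tu=\bar z\}$ consists of feasible controls, so $\bar u=u_{\bar z}$. Suppose that $z_j\to\bar z$ in $Z$ with $(f+V)(z_j)<(f+V)(\bar z)$. By part 1, the feasible controls $u_{z_j}$ converge to $\bar u$. This contradicts local optimality.

3. The first two statements are equivalent by (2). By Lemma 4.1, the second says that $\bar u$ minimizes $J(u)+b\cdot S_Tu$ on $U$. This is the third statement. ∎

## 5 Necessary optimality conditions for (OCTCC)

### 5.1 Some preparations

For $\bar u\in U$, consider the equation

$$
S_T^*b+E^*\theta=0.\tag{9}
$$

By (2), it is equivalent to the homogeneous adjoint system

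$$
\dot p+A^\top p+C^\top\theta=0,\qquad B^\top p+D^\top\theta=0,\qquad p(T)=b.\tag{10}
$$

Let $\mathcal A$ be the set of all $b$ for which (9) has a solution $\theta\in\Lambda$. Define $\mathcal A_+$ in the same way with $\theta\in\Lambda_+$. These sets do not depend on the data, and $\mathcal R^\perp\subseteq\mathcal A_+\subseteq\mathcal A$. We introduce the conditions

$$
\text{(A1)}\ \ \mathcal A_+\text{ is a subspace},\qquad\text{(A2)}\ \ \mathcal A_+=\{0\},\qquad\text{(A3)}\ \ \mathcal A=\{0\}.
$$

Clearly, (A3) ⇒ (A2) ⇒ (A1). If $\theta\in\Lambda$ solves (9), then

$$
b\cdot(S_Tu-\bar z)=\langle\theta,h-Eu\rangle\quad\text{for all }u\in L^2_m.\tag{11}
$$

**Lemma 5.1** *Under (R), we have $\mathcal A_+=-\mathcal N_X(\bar z)$. Hence (A1) means $\bar z\in\operatorname{ri}X$, and (A2) means $\bar z\in\operatorname{int}X$.*

*Proof* The inclusion $-b\in\mathcal N_X(\bar z)$ is equivalent to $-S_T^*b\in\mathcal N_U(\bar u)$. Apply Lemma 4.1. The remaining statements follow from the supporting hyperplane theorem. ∎

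The next lemma is our first source of counterexamples. For pointwise bounds, the underlying obstruction is the one studied in [23].

**Lemma 5.2** *Let $\bar u\in U$, and let $b\ne0$ and $\theta\in\Lambda_+$ satisfy (9). Suppose that $-D^\top\theta(t)\notin N(t)$ on a set of positive measure. Take*

$$
f=0,\qquad\kappa=0,\qquad k=1,\qquad G\equiv1,\qquad H(z)=b\cdot(z-\bar z).\tag{12}
$$

*These terminal data are affine and satisfy LICQ. For suitable $\sigma,x_d,u_d$, the control $\bar u$ is a global minimizer that is not W-stationary.*

*Proof* LICQ holds since $I^{+0}=\{1\}$ and $b\ne0$. Choose $\varepsilon>0$ and a set $\Theta$ of positive measure on which $|\theta|\le1/\varepsilon$ and $\operatorname{dist}(-D^\top\theta(t),N(t))\ge\varepsilon$. Take an essentially unbounded function $0\le\varphi\in L^2(0,T)$ that vanishes outside $\Theta$. Prescribe $J'(\bar u)=E^*(\varphi\theta)$.

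If $u$ is feasible, (11) gives $\theta\cdot(h-Eu)=0$ a.e. Hence $\langle J'(\bar u),u-\bar u\rangle=0$, and $\bar u$ is a global minimizer by (4).

W-stationarity would give $p(T)=-\nu b$ and thus, by (9),

$$
E^*\big(\rho+(\varphi+\nu)\theta\big)=0\quad\text{for some }\rho\in\Lambda_+ .
$$

By (2), the function $D^\top(\rho+(\varphi+\nu)\theta)$ would then be essentially bounded. But $D^\top\rho(t)\in N(t)$, so its norm is at least $(\varphi(t)+\nu)\varepsilon$ for almost every $t\in\Theta$ with $\varphi(t)+\nu>0$. This is a contradiction. ∎

Let $\mathcal A^0$, $\mathcal A^0_+$, and $X_0$ be the sets $\mathcal A$, $\mathcal A_+$, and $X$ for $h=0$ and $\bar u=0$. All constraints are then active. Thus $\mathcal A\subseteq\mathcal A^0$ and $\mathcal A_+\subseteq\mathcal A^0_+$ for every $h$ and $\bar u$.

To compute these sets, we use the rank condition

$$
\operatorname{rank}\begin{pmatrix}A-sI_n&B\\C&D\end{pmatrix}=n+\operatorname{rank}\begin{pmatrix}C&D\end{pmatrix}\quad\text{for all }s\in\mathbb C\tag{13}
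$$

and the recursion

$$
L_0:=\{0\},\qquad Q_j:=L_j+\{Ax+Bu\mid x\in L_j,\ Cx+Du\le0\},\qquad L_{j+1}:=Q_j\cap(-Q_j).
$$

The $Q_j$ are polyhedral cones. The $L_j$ are increasing subspaces of $\mathcal R$, and they remain constant once two consecutive ones agree. Hence $L_{n+1}=L_n$. Condition (13) is Hautus's strong observability test [10] for (10). Recursions of this type come from small-time controllability theory [4, 20, 22]. We prove the statements that we need.

**Lemma 5.3**

1. *For each $T>0$, we have $\mathcal A^0=\{0\}$ if and only if (13) holds.*
2. *We have $\mathcal A^0_+=\mathcal R^\perp$ for all $T>0$ if and only if $L_n=\mathcal R$.*

*Proof* 1. Comparing dimensions of left kernels shows that (13) fails exactly when

$$
A^\top w+C^\top r=sw,\qquad B^\top w+D^\top r=0
$$

has a complex solution $(s,w,r)$ with $w\ne0$. In that case, the real and imaginary parts of $e^{s(T-t)}(w,r)$ solve (10), so $\mathcal A^0\ne\{0\}$.

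Conversely, let $(p,\theta)$ solve (10) with $b\ne0$, and let $W$ be the span of the values of $p$. Consider the vectors $w\in W$ for which some $r$ satisfies $A^\top w+C^\top r\in W$ and $B^\top w+D^\top r=0$. They form a subspace that contains $p(t)$ for almost all $t$, so they exhaust $W$. Choose $r=\Gamma w$ linearly in $w$. A complex eigenvector of the endomorphism $A^\top+C^\top\Gamma$ of $W$ gives the required solution.

2. Let $(p,\theta)$ solve (10) with $\theta\ge0$, and suppose that $p(t)\perp L_j$ for all $t$. For $x\in L_j$ and $Cx+Du\le0$, we have a.e.

$$
p\cdot(Ax+Bu)=-\dot p\cdot x-\theta\cdot(Cx+Du)\ge0 .
$$

By continuity, $p(t)$ is nonnegative on $Q_j$ for all $t$, so $p(t)\perp L_{j+1}$. Induction gives $\mathcal R^\perp\subseteq\mathcal A^0_+\subseteq L_n^\perp$. This proves sufficiency.

Now let $L_n\ne\mathcal R$. The lineality space of $Q_n$ is $L_n$, so $L_n^\perp$ has a basis $w_1,\dots,w_l$ of vectors that are nonnegative on $Q_n$. By Farkas' lemma, there are $r_i\ge0$ with

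$$
A^\top w_i+C^\top r_i\in L_n^\perp,\qquad B^\top w_i+D^\top r_i=0 .
$$

Define $\Gamma$ linearly on $L_n^\perp$ by $\Gamma w_i=r_i$. Then $M:=A^\top+C^\top\Gamma$ maps $L_n^\perp$ into itself. Since $\mathcal R^\perp$ is a proper subspace of $L_n^\perp$, we can choose $b\in L_n^\perp\setminus\mathcal R^\perp$ with positive coordinates in this basis. For small $T$, the coordinates of $p(t):=e^{M(T-t)}b$ stay positive on $[0,T]$. Then $\theta:=\Gamma p\ge0$, and (10) holds. Thus $b\in\mathcal A^0_+\setminus\mathcal R^\perp$. ∎

### 5.2 Necessary optimality conditions and their sharpness

**Theorem 5.1** *Let (R) hold, and let $\bar u$ be a local minimizer of (OCTCC).*

1. *If (A1) holds and the data are affine, then $\bar u$ is M-stationary.*
2. *If (A2) holds together with MSCQ or ACQ, then $\bar u$ is M-stationary.*
3. *If (A3) holds, then $\bar u$ is M-stationary under GCQ and S-stationary under LICQ.*

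*Proof* By Lemma 4.2, $\bar z$ is a local minimizer of $f+V$ on $Z$, and it suffices to find $\eta$ in the appropriate normal cone with

$$
-\nabla f(\bar z)-\nabla\Phi(\bar z)^\top\eta\in\partial V(\bar z).\tag{14}
$$

1. Let $L:=\operatorname{span}(X-\bar z)$. By Lemma 5.1, $d\mapsto V(\bar z+d)$ is finite near $0$ in $L$. The restricted constraint system is affine, so Proposition 3.1 applies in $L$. It gives the subgradient inequality in (14) on $\bar z+L$. Outside this set, $V=+\infty$, so (14) holds.

2. By Lemma 5.1, $V$ is finite near $\bar z$. Apply Proposition 3.1(1).

3. Again, $V$ is finite near $\bar z$. By Lemma 4.2(3), two elements of $\partial V(\bar z)$ differ by an element of $\mathcal A=\{0\}$. Hence $V$ is differentiable at $\bar z$ by [17, Theorem 25.1]. Apply Proposition 3.1(2). ∎

The next theorem shows that the three conditions are necessary at each individual control.

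**Theorem 5.2** *Let (R) hold, and let $\bar u\in U$. In each of the following cases, there are data with the stated properties for which $\bar u$ is a global minimizer of (OCTCC).*

1. *If (A1) fails: the data are affine and satisfy LICQ, but $\bar u$ is not W-stationary.*
2. *If (A2) fails and $X\ne\{\bar z\}$: LICQ and ACQ hold, but $\bar u$ is not W-stationary. For $n\ge2$, one can take $x_d=\bar x$ and $u_d=\bar u$.*
3. *If (A3) fails, $X\ne\{\bar z\}$, and $n\ge2$: LICQ holds, but $\bar u$ is not S-stationary. For another choice of data, GCQ holds, but $\bar u$ is not W-stationary.*

*Proof* 1. Choose $b\in\mathcal A_+$ with $-b\notin\mathcal A_+$, and let $\theta\in\Lambda_+$ solve (9). Suppose that $-D^\top\theta(t)\in N(t)$ a.e. By (5), there is $\rho\in\Lambda_+$ with $D^\top(\theta+\rho)=0$. Then (3) gives $E^*\rho=-E^*\theta=S_T^*b$, that is, $-b\in\mathcal A_+$. This is false, so Lemma 5.2 applies.

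2. By Lemma 5.1, $\mathcal A_+$ is a closed convex cone different from $\{0\}$ and $\mathbb R^n$. If $n=1$, it is a half-line, and the data of part 1 have the required properties.

If $n\ge2$, then $\mathbb R^n\setminus\{0\}$ is connected, so $\mathcal A_+$ has a boundary point $b\ne0$. Choose $d\ne0$ with $d\cdot b=0$ and $d\cdot a\ge0$ for all $a\in\mathcal A_+$. Prescribe $J'(\bar u)=0$, and take $\kappa=0$, $k=1$, and

$$
f(z)=-d\cdot z,\qquad G\equiv1,\qquad H(z)=b\cdot(z-\bar z)+|z-\bar z|^2.\tag{15}
$$

Since $\nabla H(\bar z)=b\ne0$, LICQ and ACQ hold. By (11), $b\cdot(z-\bar z)\ge0$ on $X$. Thus every feasible control has terminal state $\bar z$, and $\bar u$ is a global minimizer. W-stationarity would mean $-d-\nu b\in\mathcal A_+$ for some $\nu$. Multiplying by $d$ gives $-|d|^2\ge0$, a contradiction.

3. If (A2) fails, the data of part 2 prove both claims. So assume (A2). Let $b\ne0$ and $\theta\in\Lambda$ satisfy (9). Put $\rho_i:=|\theta_i|$ and prescribe $J'(\bar u)=-E^*\rho$. Both $\rho$ and $\rho+\theta$ lie in $\Lambda_+$. By Lemma 4.2(3), $\bar u=u_{\bar z}$ and $0,-b\in\partial V(\bar z)$.

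Hence $\psi:=V'(\bar z;\cdot)$ is finite and sublinear, but not linear. There are $d_1,d_2$ with

$$
\psi(d_1+d_2)<\psi(d_1)+\psi(d_2).\tag{16}
$$

Since $\psi$ is continuous and $n\ge2$, we may take them linearly independent. Extend them to a basis $d_1,\dots,d_n$, and write $z-\bar z=\sum_j\zeta_j(z)d_j$. Choose

$$
f=-\psi(d_1)\zeta_1-\psi(d_2)\zeta_2,\quad G=\zeta_1,\quad H=\zeta_2,\quad g=(\zeta_3,\dots,\zeta_n),\quad K=\{0\}.
$$

LICQ holds, and $Z$ is the union of the rays $\bar z+\mathbb R_+d_1$ and $\bar z+\mathbb R_+d_2$. For $z\in Z$, we have

$$
f(z)+V(z)\ge f(z)+V(\bar z)+\psi(z-\bar z)=V(\bar z).
$$

Thus $\bar u$ is a global minimizer. If it were S-stationary, then $a:=-p(T)\in\partial V(\bar z)$ would satisfy $a\cdot d_i\ge\psi(d_i)$ for $i=1,2$ by (7). Since $a\cdot(d_1+d_2)\le\psi(d_1+d_2)$, this contradicts (16).

For the last claim, describe the same set $Z$ by

$$
k=0,\qquad g=(\zeta_1,\zeta_2,\zeta_1\zeta_2,\zeta_3,\dots,\zeta_n),\qquad K=\mathbb R^2_+\times\{0\}^{n-1}.
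$$

Now $\mathcal T^{\rm lin}$ is the convex hull of $\mathcal T_Z(\bar z)$, so GCQ holds. W-stationarity again gives $a\cdot d_i\ge\psi(d_i)$ for $i=1,2$, which is impossible. ∎

### 5.3 Classification of plants

For a given plant and horizon, consider the following statements about local minimizers. Each is required for all $h$ and all data.

- **(P1)** Affine data imply M-stationarity.
- **(P2)** NNAMCQ implies M-stationarity.
- **(P3)** LICQ implies S-stationarity.

These are the conclusions of Theorems 7.4, 7.3, and 7.5 of [2], respectively.

**Theorem 5.3** *Let $(A,B,C,D)$ be any plant with $B\ne0$.*

1. *(P1) holds at a given horizon if and only if (R) holds and $X_0=\mathcal R$. It holds at all horizons if and only if (R) holds and $L_n=\mathcal R$.*
2. *(P2) holds at a given horizon if and only if (R) holds and $X_0=\mathbb R^n$. It holds at all horizons if and only if (R) holds and $L_n=\mathbb R^n$.*
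3. *Let $n\ge2$. Then (P3) holds at one horizon, equivalently at all horizons, if and only if (R) and (13) hold.*

*Proof* Under (R), $-\mathcal A^0_+$ is the polar of the convex cone $X_0$ by Lemma 5.1. A convex cone whose closure is a subspace equals that subspace. Hence $X_0=\mathcal R$ is equivalent to $\mathcal A^0_+=\mathcal R^\perp$, and $X_0=\mathbb R^n$ is equivalent to $\mathcal A^0_+=\{0\}$. By Lemma 5.3, it suffices to treat a fixed horizon.

Sufficiency follows from Theorem 5.1, since $\mathcal R^\perp\subseteq\mathcal A_+\subseteq\mathcal A^0_+$ and $\mathcal A\subseteq\mathcal A^0$. We prove necessity in three steps.

*Step 1: each of (P1)–(P3) implies (R).* Suppose that $y\ge0$, $D^\top y=0$, and $c:=C^\top y\notin\mathcal R^\perp$. Put $\tau:=T/2$, $h_i(t):=|t-\tau|$ for all $i$, and $\bar u:=0$. Then $\Lambda=\{0\}$.

The state $x$ of any $u\in U$ satisfies $c\cdot x(t)\le|t-\tau|\sum_iy_i$. By continuity, $c\cdot x(\tau)\le0$. We have $c\cdot x(\tau)=\langle v,u\rangle$, where

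$$
v(t):=B^\top e^{A^\top(\tau-t)}c\quad(t<\tau),\qquad v(t):=0\quad(t>\tau).
$$

Here $v\ne0$, because $c\notin\mathcal R^\perp$. Prescribe $J'(0)=-v$ and take the terminal data (12) with any $b\ne0$. They are affine and satisfy LICQ, and $\bar u$ is a global minimizer by (4). W-stationarity would give $v=S_T^*p(T)$, which is an analytic function of $t$. This is impossible, since $v\neq 0$ vanishes on $(\tau,T)$.

*Step 2: each of (P1)–(P3) implies $\mathcal A^0_+=\mathcal R^\perp$.* By Step 1, (R) holds. Suppose that $b\notin\mathcal R^\perp$ and $\theta\ge0$ satisfy (9). Let $y^1,\dots,y^l$ be nonzero generators of the cone $\{y\ge0\mid D^\top y=0\}$, where $l=0$ is allowed. For $j=1,\dots,l$ in turn, replace $\theta(t)$ by

$$
\theta(t)-\Big(\min_{i:\,y^j_i>0}\theta_i(t)/y^j_i\Big)y^j .
$$

This preserves nonnegativity and square integrability, and it preserves (9) by (3). Afterwards, no $y^j$ has its support inside that of $\theta(t)$. Hence no nonzero element of the cone does. Also, $\theta\ne0$, since $S_T^*b\ne0$.

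Put $h_i(t):=0$ if $\theta_i(t)>0$ and $h_i(t):=1$ otherwise, and let $\bar u:=0$. Then $I(t)$ is the support of $\theta(t)$. If $\theta(t)\ne0$ and $-D^\top\theta(t)=D^\top y$ with $y\ge0$ supported in $I(t)$, then $\theta(t)+y$ is a nonzero element of the cone supported in $I(t)$. This has been excluded. Thus Lemma 5.2 applies and contradicts each of (P1)–(P3).

*Step 3.* Each property now implies (R) and $X_0=\mathcal R\ne\{0\}$. Apply Theorem 5.2 with $h=0$ and $\bar u=0$. It shows that (P2) forces $\mathcal A^0_+=\{0\}$ and, for $n\ge2$, that (P3) forces $\mathcal A^0=\{0\}$. The latter is (13) by Lemma 5.3. ∎

The following example separates (P2) from (P3).

**Example 5.1** Consider

$$
\dot x_1=u_1-u_2,\qquad\dot x_2=u_3,\qquad-u_1\le h_1,\qquad-u_2\le h_2 .
$$

Condition (1) fails, and (13) fails at $s=0$. However, (R) holds and $L_1=\mathbb R^2$. Thus (P2) holds at every horizon, while (P3) holds at none.

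For a concrete instance, take $T=\sigma=1$, $h=0$, $x_d=0$, $u_d=(-1,-1,0)$, $f(z)=-z_2$, $G(z)=z_2-z_1$, and $H(z)=z_2+z_1$. Feasible controls satisfy

$$
x_2(1)=|x_1(1)|\le\int_0^1(u_1+u_2)\,dt,
$$

so $\bar u=0$ is optimal. LICQ holds, and (6)–(8) reduce to $\mu+\nu=-1$ and $|\mu-\nu|\le1$. Hence $\bar u$ is M-stationary but not S-stationary.

**Example 5.2** The plant

$$
\dot x_1=x_2+u_2,\qquad\dot x_2=u_1,\qquad x_1-u_2\le h_1,\qquad-x_1-u_2\le h_2
$$

has $q=m=2$ and $\operatorname{rank}D=1$, so [2] does not apply. Condition (R) holds because $y\ge0$ and $D^\top y=0$ force $y=0$. In (10), the equation for $u_1$ gives $p_2=0$, and then $\dot p_2+p_1=0$ gives $p=0$. Hence (P1)–(P3) all hold.

## 6 Constraints of feedback type

In this section, $C=DF$ for some matrix $F$, so (R) holds. Put

$$
\hat A:=A-BF,\qquad p_b(t):=e^{\hat A^\top(T-t)}b,\qquad\gamma_{b,v}(t):=p_b(t)\cdot Bv .
$$

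Substituting $C^\top\theta=F^\top D^\top\theta$ in (10) shows that

$$
S_T^*b+E^*\theta=0\quad\Longleftrightarrow\quad D^\top\theta=-B^\top p_b\ \text{ a.e.}\tag{17}
$$

In particular, $E^*\theta=0$ if and only if $D^\top\theta=0$.

For $\bar u\in U$, let $\Theta_I:=\{t\mid I(t)=I\}$, and let $\mathcal I$ be the family of all $I$ for which $\Theta_I$ has positive measure. Set

$$
\mathcal Y:=\sum_{I\in\mathcal I}\ker D_I,\qquad I_*:=\bigcap_{I\in\mathcal I}I .
$$

Thus $I_*$ consists of the constraints that are active almost everywhere.

### 6.1 A Kalman test at a given control

**Theorem 6.1** *Let $C=DF$ and $\bar u\in U$.*

1. *(A3) holds if and only if $B\mathcal Y+\hat AB\mathcal Y+\dots+\hat A^{n-1}B\mathcal Y=\mathbb R^n$.*
2. *If $\mathcal Y=\mathbb R^m$, then (A1) holds, and (A3) is equivalent to controllability of $(A,B)$.*
3. *If $D$ has full row rank, then $\mathcal Y=\ker D_{I_*}$. If, in addition, $\bar u$ is a local minimizer for affine data, then it satisfies the M-stationarity system with the sign condition $\rho_i\ge0$ omitted for $i\in I_*$. No controllability is needed for this.*

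*Proof* By (17), $b\in\mathcal A$ means that $B^\top p_b(t)\in\operatorname{range}D_I^\top$ for almost all $t\in\Theta_I$ and all $I\in\mathcal I$. Equivalently, $\gamma_{b,v}=0$ a.e. on $\Theta_I$ for all $v\in\ker D_I$. An analytic function that vanishes on a set of positive measure vanishes identically. Hence

$$
\mathcal A=\big(B\mathcal Y+\hat AB\mathcal Y+\dots+\hat A^{n-1}B\mathcal Y\big)^\perp .
$$

This proves part 1. Feedback does not change the reachable subspace, so $\mathcal Y=\mathbb R^m$ gives $\mathcal A=\mathcal A_+=\mathcal R^\perp$. This proves part 2.

If the rows of $D$ are independent, then

$$
\mathcal Y^\perp=\bigcap_{I\in\mathcal I}\operatorname{range}D_I^\top=\operatorname{range}D_{I_*}^\top .
$$

Moreover, any $\theta\in\Lambda$ satisfying (17) is analytic, so $\theta_i=0$ for $i\notin I_*$. Add the constraints $-(Cx+Du)_i\le-h_i$ for $i\in I_*$. The new plant is again of feedback type, and $\bar u$ remains a local minimizer. Its cone $\mathcal A_+$ equals the original subspace $\mathcal A$. Apply Theorem 5.1(1), and subtract the multipliers of the added constraints from those of the original ones. ∎

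**Remark 6.1** Since $\ker D\subseteq\mathcal Y$, the hypotheses of [2] imply (A3) at every control. Thus Theorem 5.1 contains [2, Theorems 7.2–7.5]. At a given minimizer, $Y$ in (1) may be replaced by a basis of $\ker D_{I_*}$. Taking $h=0$ and $\bar u=0$ shows that (1) and (13) are equivalent when $D$ has full row rank.

For box constraints on $u$, the space $\mathcal Y$ is spanned by the unit vectors $e_j$ for which $\bar u_j$ lies strictly between its bounds on a set of positive measure. Then (A3) says that the system is controllable through these inputs.

### 6.2 Bounded control deviation

The counterexample in Lemma 5.2 uses an unbounded function $\bar u-u_d$. If this function is bounded, (A1) can be weakened. By (5), (17), and Farkas' lemma,

$$
b\in\mathcal A_+\quad\Longleftrightarrow\quad\gamma_{b,v}\ge0\text{ a.e. on }\Theta_I\ \text{ whenever }I\in\mathcal I\text{ and }D_Iv\le0.\tag{18}
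$$

The appropriate condition is the following.

**(A0)** For all $b\in\mathcal A_+$, $I\in\mathcal I$, and $v$ with $D_Iv\le0$, the function $\gamma_{b,v}$ either vanishes identically or has a positive essential infimum on $\Theta_I$.

By (18) and analyticity, (A1) implies (A0). For $\dot x=u$ with $u\ge0$ and $\bar u=0$, (A0) holds and (A1) fails. For the double integrator with the same constraint and control, (A0) fails, since $\gamma_{b,v}(t)=T-t$ occurs.

**Theorem 6.2** *Let $C=DF$ and $\bar u\in U$. Consider all affine data with $\bar u-u_d\in L^\infty(0,T)^m$ for which $\bar u$ is a local minimizer. If (A0) holds, then $\bar u$ is M-stationary for all of them. Otherwise, it fails to be W-stationary for some of them.*

*Proof* Suppose first that $(b,I,v)$ violates (A0), and let $\theta\in\Lambda_+$ solve (9). Let $\chi_i$ be the indicator function of $\{\theta_i>0\}$. Take the terminal data (12) and prescribe $J'(\bar u)=E^*\chi$, which is bounded by (2). As in Lemma 5.2, $\bar u$ is a global minimizer. By (17), W-stationarity would give

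$$
D^\top(\chi+\rho+\nu\theta)=0\quad\text{for some }\rho\in\Lambda_+,\ \nu\in\mathbb R.
$$

For almost every $t\in\Theta_I$, analyticity gives $0<\gamma_{b,v}(t)=-\theta(t)\cdot Dv$. Hence some $i\in I$ satisfies $\theta_i(t)>0>(Dv)_i$. Let $c>0$ be the smallest nonzero number among the $|(Dv)_i|$. Then

$$
\nu\gamma_{b,v}=(\chi+\rho)\cdot Dv\le-c\quad\text{a.e. on }\Theta_I .
$$

This is impossible, because the essential infimum of $\gamma_{b,v}$ on $\Theta_I$ is zero.

Now assume (A0), and fix data as in the statement. In Steps 1–3, we work with one polyhedral branch $\Pi:=Z_\beta$.

*Step 1: restoring signs.* For each $I\in\mathcal I$, choose finitely many generators $v$ of the cone $\{v\mid D_Iv\le0\}$. Let $\mathcal G$ be the resulting finite set of pairs $(I,v)$. For $b\in\mathcal A_+$, put

$$
\mathcal G(b):=\{(I,v)\in\mathcal G\mid\gamma_{b,v}\not\equiv0\}.
$$

By (18) and analyticity, $\mathcal G(b+b')=\mathcal G(b)\cup\mathcal G(b')$. Hence there is $b_0\in\mathcal A_+\cap\mathcal N_\Pi(\bar z)$ such that $\mathcal G(b)\subseteq\mathcal G(b_0)$ for all $b$ in this intersection. Let $\theta^0\in\Lambda_+$ solve (9) for $b_0$, and set

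$$
\Lambda':=\{\theta\in\Lambda\mid\theta_i(t)\ge0\text{ wherever }\theta^0_i(t)=0\}.
$$

We claim that

$$
\theta\in\Lambda',\quad D^\top\theta\text{ bounded}\quad\Longrightarrow\quad E^*(\theta+s\theta^0)\in E^*\Lambda_+\ \text{ for large }s.\tag{19}
$$

By (5), (17), and Farkas' lemma, it suffices to check $(\theta+s\theta^0)\cdot Dv\le0$ a.e. on $\Theta_I$ for all $(I,v)\in\mathcal G$. Recall that $\theta^0\cdot Dv=-\gamma_{b_0,v}$. For pairs in $\mathcal G(b_0)$, the inequality follows from (A0) for large $s$. For the other pairs, $\theta^0\cdot Dv=0$. On $\Theta_I$, this gives $(Dv)_i=0$ wherever $\theta^0_i>0$, and so $\theta\cdot Dv\le0$. This proves (19).

*Step 2: a relative interior point.* Let $\chi_i$ be the indicator function of $\{\theta^0_i>0\}$, and define

$$
U':=\{u\in U\mid(Eu)_i\ge(E\bar u)_i-1+\chi_i\text{ for all }i\},\qquad X':=S_TU'.
$$

The enlarged constraint system is of feedback type. Lemma 4.1 gives $\mathcal N_{U'}(\bar u)=E^*\Lambda'$. By (11), $b_0\cdot(z-\bar z)=0$ on $X'$.

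Suppose that $\Pi\cap\operatorname{ri}X'=\emptyset$. By [17, Theorem 20.2], there is $b\in\mathcal N_\Pi(\bar z)$ such that $b\cdot(z-\bar z)$ is nonnegative and not identically zero on $X'$. Then (9) holds with some $\theta\in\Lambda'$, and $D^\top\theta$ is bounded by (17). By (19), $b+sb_0\in\mathcal A_+\cap\mathcal N_\Pi(\bar z)$ for large $s$. The choice of $b_0$ implies $\gamma_{b,v}\equiv0$ for all $(I,v)\in\mathcal G\setminus\mathcal G(b_0)$.

Now (18) and (A0) give $-b+sb_0\in\mathcal A_+$ for large $s$. By (11), $b\cdot(z-\bar z)\le0$ on $X'$, a contradiction. Thus $\Pi\cap\operatorname{ri}X'\ne\emptyset$.

*Step 3: multipliers on the branch.* Let $\widetilde V$ be the value function with $U'$ in place of $U$. The control $\bar u$ is a local minimizer on the convex set $U'\cap S_T^{-1}(\Pi)$. By the first-order condition, it minimizes the convex function $J(u)+\nabla f(\bar z)\cdot S_Tu$ on this set. By Step 2 and the polyhedral sum rule [17, Theorem 23.8], there is $b\in\mathcal N_\Pi(\bar z)$ with $-\nabla f(\bar z)-b\in\partial\widetilde V(\bar z)$. Lemma 4.2(3), applied to $U'$, yields

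$$
J'(\bar u)+S_T^*(\nabla f(\bar z)+b)+E^*\theta=0\quad\text{for some }\theta\in\Lambda'.
$$

Since $\bar u-u_d$ is bounded, $D^\top\theta$ is bounded by (2). Add $s(S_T^*b_0+E^*\theta^0)=0$ and use (19). For large $s$, we obtain

$$
a_\beta:=-\nabla f(\bar z)-b-sb_0\in\partial V(\bar z),\qquad(\nabla f(\bar z)+a_\beta)\cdot(z-\bar z)\ge0\quad(z\in Z_\beta).
$$

*Step 4: combining the branches.* As in Harder's approach [9], we pass to a convex combination of the branch multipliers. Let $\psi(z):=\max_\beta a_\beta\cdot(z-\bar z)$. Then $\bar z$ is a local minimizer of $\nabla f(\bar z)\cdot z+\psi(z)$ on $Z$. Furthermore, $\partial\psi(\bar z)=\operatorname{conv}\{a_\beta\}\subseteq\partial V(\bar z)$. Proposition 3.1(1) gives (14) with $\eta\in\mathcal N_\Omega(\Phi(\bar z))$, so $\bar u$ is M-stationary. ∎

## 7 Scholtes's global relaxation scheme for (OCTCC)

We return to general plants and take $K=-\mathbb R^\kappa_+$. Scholtes's relaxation [19] replaces $G\cdot H=0$ by $G_iH_i\le\alpha_r$ for all $i$, where $\alpha_r\searrow0$. A *KKT point* of the relaxed problem is a feasible control that satisfies (6) with $\rho\in\Lambda_+$ and (7) with

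$$
\mu_i=\mu_i'-\xi_iH_i,\qquad\nu_i=\nu_i'-\xi_iG_i .\tag{20}
$$

Here all functions are evaluated at its terminal state. The multipliers $\lambda,\mu',\nu',\xi$ are nonnegative and complementary to $g\le0$, $G\ge0$, $H\ge0$, and $G_iH_i\le\alpha_r$, respectively.

**Theorem 7.1** *Let (R) hold.*

1. *Let $u^r$ be KKT points of the relaxed problems whose terminal states $z^r$ converge to a point $\bar z\in\operatorname{int}X$ where MFCQ holds. Then $u^r\to u_{\bar z}$ in $L^2_m$, and $u_{\bar z}$ is C-stationary.*
2. *Let (A2) fail at $\bar u\in U$, and let $X\ne\{\bar z\}$. Then there are data satisfying LICQ and KKT points $u^r\to\bar u$ such that $\bar u$ is feasible but not W-stationary.*

*Proof* 1. By continuity, $\bar z\in Z$. Lemma 4.2(3) gives $u^r=u_{z^r}$ and

$$
a^r:=-\nabla f(z^r)-\nabla\Phi(z^r)^\top\eta^r\in\partial V(z^r).
$$

The function $V$ is Lipschitz near $\bar z$. Hence $u^r\to u_{\bar z}$ by Lemma 4.2(1). Also, $\{a^r\}$ is bounded, and its cluster points lie in $\partial V(\bar z)$.

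The rest is the finite-dimensional argument, cf. [12]. If $\xi^r_i>0$, then $G_i(z^r)$ and $H_i(z^r)$ are positive, so the corresponding multipliers $\mu_i'$ and $\nu_i'$ vanish. Thus (20) and complementarity give, in all cases,

$$
\mu^r_i\nu^r_i\ge0,\qquad\mu^r_iG_i(z^r)=\nu^r_iH_i(z^r).
$$

It follows that every cluster point of $\{\eta^r\}$, or of $\{\eta^r/|\eta^r|\}$, satisfies (8) and $\mu_i\nu_i\ge0$. If $\{\eta^r\}$ were unbounded, normalization would contradict MFCQ. So it has a cluster point, which satisfies (14). By Lemma 4.2(3), $u_{\bar z}$ is C-stationary.

2. Use the data from Theorem 5.2(2), given by (12) or (15). In both cases, $f$ is linear, $G\equiv1$, and $H$ is convex and nonnegative on $X$. The relaxed problem therefore minimizes a strongly convex function over $\{u\in U\mid H(S_Tu)\le\alpha_r\}$. The control $\bar u$ is a Slater point for the scalar constraint. By the convex multiplier rule and Lemma 4.1, the minimizer $u^r$ is a KKT point.

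The cost of $u^r$ is at most that of $\bar u$. Hence $\{u^r\}$ is bounded, and each weak cluster point solves (OCTCC). That problem is strongly convex as well, so $u^r\rightharpoonup\bar u$. Consequently, $z^r\to\bar z$ and $\limsup J(u^r)\le J(\bar u)=V(\bar z)$. Lemma 4.2(1) gives strong convergence. By Theorem 5.2(2), $\bar u$ is not W-stationary. ∎

**Remark 7.1** We always have $X+X_0\subseteq X$. Under the hypotheses of [2], $X_0=\mathbb R^n$, so $\bar z\in\operatorname{int}X$ is automatic. Thus Theorem 7.1 contains [2, Theorem 8.1], where strong convergence of the controls is assumed. Further convergence results for the scheme are given in [3].

## References

1. Aubin, J.-P., Frankowska, H., Olech, C.: Controllability of convex processes. SIAM J. Control Optim. 24 (1986)
2. Benita, F., Mehlitz, P.: Optimal control problems with terminal complementarity constraints. SIAM J. Optim. 28 (2018). Numbering refers to Preprint 2016-08, TU Bergakademie Freiberg
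3. Benita, F., Mehlitz, P.: Solving optimal control problems with terminal complementarity constraints via Scholtes' relaxation scheme. Comput. Optim. Appl. 72 (2019)
4. Bianchini, R.M.: Instant controllability of linear autonomous systems. J. Optim. Theory Appl. 39 (1983)
5. Borwein, J.M., Lewis, A.S.: Partially finite convex programming, Part I: Quasi relative interiors and duality theory. Math. Program. 57 (1992)
6. Clarke, F., de Pinho, M.R.: Optimal control problems with mixed constraints. SIAM J. Control Optim. 48 (2010)
7. Deutsch, F., Li, W., Ward, J.D.: Best approximation from the intersection of a closed convex set and a polyhedron in Hilbert space, weak Slater conditions, and the strong conical hull intersection property. SIAM J. Optim. 10 (1999)
8. Flegel, M.L., Kanzow, C., Outrata, J.V.: Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints. Set-Valued Anal. 15 (2007)
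9. Harder, F.: A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. arXiv:2011.04474 (2020)
10. Hautus, M.L.J.: Strong detectability and observers. Linear Algebra Appl. 50 (1983)
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952)
12. Hoheisel, T., Kanzow, C., Schwartz, A.: Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. Math. Program. 137 (2013)
13. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. 16 (2008)
14. Li, A., Ye, J.J.: Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. Set-Valued Var. Anal. 24 (2016)
15. Luo, J., Chen, X.: An optimal control problem with terminal stochastic linear complementarity constraints. SIAM J. Control Optim. 61 (2023)
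16. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. 14 (1981)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
19. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. 11 (2001)
20. Sussmann, H.J.: Small-time local controllability and continuity of the optimal time function for linear systems. J. Optim. Theory Appl. 53 (1987)
21. Tits, A.L., Absil, P.-A., Tits, N.: Conditions for normality of Pontryagin's maximum principle in the absence of state constraints. arXiv:2611.05743 (2026)
22. Veliov, V.M.: On the controllability of control constrained linear systems. Math. Balkanica 2 (1988)
23. Wachsmuth, G.: Slater conditions without interior points for programs in Lebesgue spaces with pointwise bounds and finitely many constraints. Preprint (2022)
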